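# Discounted Maximum Entropy Exploration Needs an Exponential Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration policies are often trained to maximize the entropy of a discounted occupancy measure, even when the goal is long-run coverage. Adamczyk, Kamoski and Kulkarni argue that this surrogate is unsuitable and optimize the steady-state entropy instead. We determine how far their argument can be taken. For a fixed reward, an effective horizon linear in the diameter makes discounting harmless. For state-action entropy, the horizon must be exponential. In deterministic environments with $n$ states and $A\ge 9$ actions, the worst-case horizon is $(A-1)^{n/4}$, up to factors polynomial in $nA$. Throughout an exponentially long range of shorter horizons, the exact discounted optimum can have steady-state entropy near zero. With two actions, this can happen even where random actions explore almost optimally. In stochastic environments of large diameter $D$, the worst-case horizon is $\Theta(nA/\log (nA))^{D/2}$. In contrast, if the discount enters only the planner and the reward is computed from the steady state, a horizon of order $D\log(nA)/\sqrt\varepsilon$ suffices for accuracy $\varepsilon$. The same analysis gives the exact exponential rate at which the undiscounted optimum can neglect a state.

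## 1 Introduction

An agent with no reward can still try to visit all of its environment equally often. Hazan et al. (2019) formalized this goal as maximizing the entropy of a visitation distribution. In that work and much of what followed (e.g., Zhang et al., 2021), the distribution is discounted by a factor $\gamma$, which introduces an effective horizon $T=(1-\gamma)^{-1}$. This leads to a basic question: *how long must the horizon be before the resulting policy explores well in the long run?*

Adamczyk et al. (2026) base their algorithm, EVE, on the view that the discount should be removed. Their reasons are qualitative: relevant states may lie beyond the horizon, and the discounted measure differs from the steady state. Existing theory suggests that both objections are mild. For a fixed reward in $[0,1]$ and an environment of diameter $D$, a discounted-optimal policy with $T=D/\varepsilon$ loses at most $8\varepsilon$ in average reward (Wang et al., 2022, Theorem 1). If entropy behaved in the same way, a moderately long horizon would replace the average-reward formulation.

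In this work, we show that it does not. Once $T$ is large compared with $D\log(nA)$, the discounted objective reports a value nearly as high as the best steady-state entropy. Yet the policy attaining that value can spend almost all of its time repeating one action in one state, until $T$ is exponentially large. We prove matching upper bounds, with the exact base of the exponential for deterministic dynamics with at least nine actions.

We also find two limits of the undiscounted formulation's advantage. First, only discounting the *measure* is this costly. Discounting the *planner*, as in the soft Q-learning baselines of Adamczyk et al., has an error that decays quadratically in $D/T$. Second, maximum steady-state entropy does not imply uniform coverage, and we determine how uneven the coverage can be.

The next section defines the objectives. We then state the results, describe the hard environments, and discuss earlier work. All proofs are in Appendix A.

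## 2 Background

An environment has $n\ge2$ states, $A\ge2$ actions, and transition probabilities $p(s'|s,a)$. We write $N=nA$ and $pV(s,a)=\sum_{s'}p(s'|s,a)V(s')$. Logarithms are natural, and $\varepsilon\in(0,1]$.

We assume that the diameter is at most $D$: for any two states, some policy travels from the first to the second in expected time at most $D$ (Jaksch et al., 2010). For deterministic irreducible dynamics, we take $D=n$.

The objective of Adamczyk et al. is the entropy of the steady-state distribution $d_{p,\pi}$ over state-action pairs:

$$\mathbb H^*=\max_\pi \mathbb H(d_{p,\pi}).\tag{1}$$

The normalized discounted occupancy measures from an initial distribution $\mu$, for $\gamma\in(0,1)$, are the nonnegative solutions of

$$\sum_a d(s,a)=(1-\gamma)\mu(s)+\gamma\sum_{\bar s,\bar a}d(\bar s,\bar a)\,p(s|\bar s,\bar a)\qquad\text{for all }s\tag{2}$$

(Puterman, 1994, Section 6.9). We call a probability distribution *stationary* if it satisfies Equation (2) with $\gamma=1$.

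Let $d^*$ be the stationary distribution of maximum entropy, and let $d_\gamma$ be the solution of Equation (2) of maximum entropy. Both are unique and positive. They define the policies $\pi^*(a|s)\propto d^*(s,a)$ and $\pi_\gamma(a|s)\propto d_\gamma(s,a)$, each of which has a unique steady state. The policy $\pi^*$ attains Equation (1) and is EVE's target. The price of discounting is

$$\boxed{\ \mathbb H^*-\mathbb H(d_{p,\pi_\gamma}).\ }$$

If entropy is taken over states alone, no horizon suffices: in a three-state example, the discounted optimum is absorbed in one state for every $\gamma$ (Appendix A.6). State-action entropy keeps every action in use, so the question becomes quantitative.

## 3 Results

The starting point is that the discounted optimum has a Gibbs form:

$$d_\gamma(s,a)=\exp\big(\gamma\,pV(s,a)-V(s)\big)\tag{3}$$

for some $V\ge0$. Consider a state with a self-loop, entered from a state $t$ and exited to a state $b$. Equation (3) forces the product of the entering and exiting flows to be at most about $e^{-R}$, where $R=V(t)-V(b)$.

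Under discounting, mass on the self-loop disappears at rate $1/T$, so the optimizer supplies an entering flow of at least about $1/T$. The exiting flow is then at most about $Te^{-R}$. When the policy is run, no mass disappears, and the state collects almost all of it unless $T$ is comparable to $e^{R/2}$. The main task is to find how large $R$ can be and to show that no other mechanism is worse.

### 3.1 Deterministic Dynamics

> **Theorem 1 (Deterministic horizon).** Let $K=\max\{A-1,8\}$.
>
> (a) For all $n,A\ge3$, there is a deterministic, irreducible, aperiodic environment with $\mathbb H^*\ge\log n$ and a state $\star$ with the following property. For every $\mu$ with $\mu(\star)\le 1/(4N)$,
> $$\mathbb H(d_{p,\pi_\gamma})\le\varepsilon\qquad\text{whenever}\qquad 16N^5\le T\le \varepsilon N^{-5}(A-1)^{n/4}.$$
>
> (b) In every deterministic irreducible environment and for every $\mu$,
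> $$\mathbb H(d_{p,\pi_\gamma})\ge\mathbb H^*-\varepsilon\qquad\text{whenever}\qquad T\ge 17N^5K^{n/4}/\varepsilon.$$

For $A\ge9$, the two bounds have the same base. Part (a) allows any fixed initial state other than $\star$. Part (b) rests on a sharp bound for the smallest flow that a maximum-entropy solution sends across a cut (Lemma 4).

### 3.2 Stochastic Dynamics

With stochastic transitions, the horizon can be exponential in the diameter even when the number of states is fixed. Let $W$ be the Lambert function, so that $W(x)e^{W(x)}=x$. Set

$$k=(n-2)(A-1)-1,\qquad \omega_-=W(k/e),\qquad \omega_+=W(N/e).$$

> **Theorem 2 (Stochastic horizon).**
>
> (a) For all $n\ge4$, $A\ge2$ and $D\ge33N$, there is an environment of diameter at most $D$ with $\mathbb H^*\ge\log n$ and a state $\star$ with the following property. For every $\mu$ with $\mu(\star)\le1/(4N)$,
> $$\mathbb H(d_{p,\pi_\gamma})\le\varepsilon\qquad\text{whenever}\qquad 32D^3N^4\le T\le\varepsilon N^{-3n}e^{D\omega_-/2}.$$
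>
> (b) In every environment of diameter at most $D$ and for every $\mu$,
> $$\mathbb H(d_{p,\pi_\gamma})\ge\mathbb H^*-\varepsilon\qquad\text{whenever}\qquad T\ge 32DN^4e^{D\omega_+/2}/\varepsilon.$$

For $n\ge4$ we have $k\ge N/8$, so both $e^{\omega_-}$ and $e^{\omega_+}$ are $\Theta(N/\log N)$. As $D\to\infty$, the worst-case horizon is therefore $\Theta(N/\log N)^{D/2}$. Four states and two actions already require $T=\Omega(e^{0.139D})$.

### 3.3 Discounting Only the Planner

The discounted Q-learning baselines of Adamczyk et al. compute the steady state of the current policy, set $r=-\log d_{p,\pi}$, and plan for this reward with a discount. We study the fixed points of this loop at zero temperature. Call a full-support policy $\pi$ *$\gamma$-consistent* if it is optimal, from every state, for the $\gamma$-discounted problem with reward $-\log d_{p,\pi}$.

> **Theorem 3 (Discounted planning).** A $\gamma$-consistent policy exists. If $T\ge2D$, every such policy satisfies
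> $$\mathbb H^*-\mathbb H(d_{p,\pi})\le 2\left(\frac{D\log N}{T}\right)^2.$$
> Conversely, for all $A\ge4$ and $D\ge1$, there is a two-state environment of diameter $D$ in which every such policy loses at least $10^{-4}(D\log A/T)^2$ whenever $T\ge D\log A$.

Thus $T=2D\log N/\sqrt\varepsilon$ suffices, and for two states this order is necessary. The dependence on $\varepsilon$ is better than in the reduction for fixed rewards.

### 3.4 Coverage of the Undiscounted Optimum

The bottlenecks behind Theorem 1 also limit what an exact solution of Equation (1) can achieve.

> **Theorem 4 (Coverage).** In every deterministic irreducible environment, $\pi^*$ visits each state with frequency at least $K^{-n/4}/(4N^4)$. For all $n,A\ge3$, there is such an environment in which $\pi^*$ visits some state with frequency at most $A(A-1)^{-n/4}$, although another policy visits every state with frequency $1/n$.

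For comparison, random actions reach the end of a combination lock with frequency about $A^{-(n-1)}$. In the worst case, maximizing entropy improves this by roughly a fourth root.

## 4 Examples

Each hard environment contains a **trap** $\star$. Some actions at $\star$ are self-loops, and the others lead deterministically to a state $b$. The trap can be entered only by one deterministic action at a state $t$. Unless stated otherwise, it has exactly one self-loop.

**Chain (Theorem 1).** The states are $1,\dots,n-1$ and $\star$, with $b=1$ and $t=n-1$. At state $i$, one action leads to $i+1$ (to $\star$ if $i=t$). The other $A-1$ actions lead to $\max\{i-1,1\}$.

**Lift (Theorem 2).** The states are $b,1,\dots,n-2$ and $\star$, with $t=1$. Let $\alpha=1/(D-n)$ and $\alpha'=\alpha/\omega_-$.

- At $b$, one action moves to state $1$ with probability $\alpha$ and otherwise stays. The other actions are self-loops.
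- One action at each numbered state follows the cycle $1\to2\to\dots\to n-2\to1$.
- A second action at state $1$ enters the trap.
- Each of the remaining $k$ pairs at numbered states moves to $b$ with probability $\alpha'$ and otherwise stays.

**Ring.** There are two actions and $n=3L+1$ states, where $L\ge3$. The states are $\star$ and three corridors $x_1,\dots,x_L$, $\ y_1,\dots,y_L$ and $z_1,\dots,z_L$. Both actions move forward along a corridor, and both lead from $y_L$ and $z_L$ to $b=x_1$. There are two exceptions: one action at $t=x_{L-1}$ enters the trap, and the two actions at $x_L$ lead to $y_1$ and $z_1$.

The next result shows that the failure does not require a hard exploration problem or a poor initial distribution.

> **Proposition 5.**
>
> (a) In the ring, the uniformly random policy visits every state-action pair with frequency between $1/(2N)$ and $2/N$. Nevertheless, if $\mu(\star)\le1/(4N)$, then $\mathbb H(d_{p,\pi_\gamma})\le\varepsilon$ whenever $16N^5\le T\le\varepsilon N^{-6}2^{n/12}$.
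>
> (b) Let $A\ge9$ and $n\ge30$, give the chain's trap $A-1$ self-loops, and let $\mu$ be uniform. For every $T$ in the range of Theorem 1(a), the steady state of $\pi_\gamma$ gives mass at least $1-\varepsilon^2/N$ to $\star$.

In all these cases, an agent starting at $b$ enters the trap within $8NT$ steps in expectation. At a polynomial horizon, the collapse therefore occurs in polynomial time.

## 5 Related Work

The closest work is that of Adamczyk et al. (2026), whose argument against discounting follows Naik et al. (2019) and gives no quantitative separation. Mutti and Restelli (2020) also consider steady-state entropy. Santos et al. (2025) study nonlinear utilities of both discounted and average occupancies, but ask about the number of trajectories. We know of no earlier bound on the horizon needed for a discounted entropy maximizer to have high steady-state entropy.

For fixed rewards, reductions to discounting use the mixing time (Jin and Sidford, 2021) or the bias span, which is at most $D$ (Wang et al., 2022). Grand-Clément and Petrik (2023) bound the discount needed for exact optimality. These reductions do not transfer to entropy. The average of the reward $-\log d_\gamma$ under $\pi_\gamma$ exceeds that policy's steady-state entropy by $D_{\rm KL}(d_{p,\pi_\gamma}\|d_\gamma)$, which they do not control.

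Zhang et al. (2021) observe that state entropy can leave actions unused and that Shannon entropy can assign very small probability to some pairs. Theorem 4 gives the sharp rate of the second effect for state visitation in deterministic environments.

For deterministic dynamics, Equation (1) is a matrix balancing problem (Tomlin, 2003; Fercoq, 2012). Known bounds on the range of the logarithmic scaling (Altschuler and Parrilo, 2023) give $O(n\log N)$ here. The proof of Lemma 4 obtains $\frac12\log K$ per state. Weakly coupled blocks appear in the balancing lower bound of Ostrovsky et al. (2016), and backward-biased chains are classical hard cases for random exploration (Whitehead, 1991). Lemma 1 uses the Pythagorean identity of Csiszár (1975) and the usual diameter bound on value spans. Lemma 3 is in the spirit of entrywise perturbation bounds for Markov chains (O'Cinneide, 1993).

## 6 Discussion

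Our results give a quantitative reason to optimize the steady state directly, as EVE sets out to do. The reason is stronger than the existence of states beyond the horizon: in our examples, the horizon far exceeds the diameter. Discounting permits a flow imbalance of order $1/T$, and a maximum-entropy solution can depend on flows that are exponentially smaller. A discounted planner is harmless at its fixed points because their flows are exactly balanced.

### 6.1 Limitations and Future Work

For $2\le A\le8$, we show that the deterministic horizon is $2^{\Theta(n)}$ but do not determine the base. We have not optimized the polynomial factors or the dependence on $\varepsilon$ in Theorems 1 and 2.

The lower bounds concern the exact discounted optimizer, run as a stationary policy without resets. They do not rule out resetting the agent or repairing the flows before extracting a policy. Theorem 3 concerns fixed points and does not assert that an iteration converges to them.

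## References

- J. Adamczyk, A. Kamoski, R. V. Kulkarni. Maximum entropy exploration without the rollouts. arXiv:2603.12325, 2026.
- J. Altschuler, P. Parrilo. Near-linear convergence of the Random Osborne algorithm for matrix balancing. *Mathematical Programming*, 2023.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- O. Fercoq. Convergence of Tomlin's HOTS algorithm. arXiv:1205.6727, 2012.
- J. Grand-Clément, M. Petrik. Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. arXiv:2302.00036, 2023.
- E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- Y. Jin, A. Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. *ICML*, 2021.
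- M. Mutti, M. Restelli. An intrinsically-motivated approach for learning highly exploring and fast mixing policies. *AAAI*, 2020.
- A. Naik, R. Shariff, N. Yasui, H. Yao, R. Sutton. Discounted reinforcement learning is not an optimization problem. arXiv:1910.02140, 2019.
- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.
- R. Ostrovsky, Y. Rabani, A. Yousefi. Matrix balancing in $L_p$ norms: a new analysis of Osborne's iteration. arXiv:1606.08083, 2016.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- P. Santos, A. Sardinha, F. Melo. The number of trials matters in infinite-horizon general-utility Markov decision processes. *ICML*, 2025.
- J. Tomlin. A new paradigm for ranking pages on the World Wide Web. *WWW*, 2003.
- J. Wang, M. Wang, L. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.
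- S. Whitehead. A complexity analysis of cooperative mechanisms in reinforcement learning. *AAAI*, 1991.
- C. Zhang, Y. Cai, L. Huang, J. Li. Exploration by maximizing Rényi entropy for reward-free RL framework. *AAAI*, 2021.

## A Proofs

Throughout, we write

$$d=d_\gamma,\qquad \bar d=d_{p,\pi_\gamma},\qquad \eta=1/T,\qquad \delta=2\eta D\log N,\qquad \sigma=2N\delta.$$

Unindexed sums run over state-action pairs, and $\operatorname{sp}(g)=\max g-\min g$. A *cut* is a nonempty proper set $U$ of states. For a function $q$ on pairs, let $q(s)=\sum_aq(s,a)$, and define the flows out of and into $U$ by

$$q^+(U)=\sum_{s\in U}\sum_a q(s,a)\,p(U^c|s,a),\qquad q^-(U)=q^+(U^c).$$

For any function $g$ on states, Equation (2) gives $\sum d\,(pg-g)=\eta\,(\sum d\,pg-\mathbb E_\mu g)$. Applying this to a general $g$ and to $g=\mathbf 1_U$ yields

$$\Big|\sum d\,(pg-g)\Big|\le\eta\operatorname{sp}(g),\qquad |d^+(U)-d^-(U)|\le\eta.\tag{4}$$

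### A.1 The Discounted Optimum

**Lemma 1.** *Equation (3) holds for some $V\ge0$, and $d^*=\exp(p\phi-\phi-\mathbb H^*)$ for some $\phi$. If $T\ge2D$, then*

$$\eta\min V\le\mathbb H(d),\qquad \eta\operatorname{sp}(V)\le\delta,\qquad \mathbb H(d)\ge\mathbb H^*-\delta,$$

*and*

$$\mathbb H^*-\mathbb H(\bar d)\le 2D_{\rm KL}(\bar d\,\|\,d)+\delta^2/2.\tag{5}$$

*Proof.* **Gibbs form.** The uniform policy gives a positive feasible point in both problems. Since $-x\log x$ is strictly concave and has infinite slope at zero, both maximizers are unique and positive.

The Lagrange conditions give $-\log d-1=\lambda-\gamma p\lambda$, which is Equation (3) with $V=\lambda+T$. Similarly, $\log d^*-(p\phi-\phi)$ is constant for some $\phi$. Averaging under $d^*$ shows that the constant is $-\mathbb H^*$. Consequently, every stationary $q$ satisfies

$$\mathbb H(q)=\mathbb H^*-D_{\rm KL}(q\|d^*)=\eta\,\mathbb E_qV-D_{\rm KL}(q\|d).\tag{6}$$

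**Span.** Since $d\le1$, we have $V\ge\gamma pV$, and so $V\ge0$. Thus $\gamma^jV(s_j)$ is a nonnegative supermartingale under any policy. Travel from a minimizer of $V$ to a maximizer in expected time at most $D$. Optional stopping and Jensen's inequality give

$$\min V\ge\gamma^D\max V\ge(1-\eta D)\max V.$$

Equations (2) and (3) give $\mathbb H(d)=\eta\,\mathbb E_\mu V$, so $\eta\min V\le\mathbb H(d)\le\log N$. Since $\eta D\le1/2$, it follows that $\operatorname{sp}(V)\le2\eta D\min V\le2D\log N$. Equation (6) then gives $\mathbb H^*\le\eta\max V\le\mathbb H(d)+\delta$.

**Entropy gap.** Let $G=\mathbb H^*-\mathbb H(\bar d)=D_{\rm KL}(\bar d\|d^*)$. By Equation (6) and Pinsker's inequality,

$$G\le D_{\rm KL}(\bar d\|d)+\tfrac\delta2\|d^*-\bar d\|_1\le D_{\rm KL}(\bar d\|d)+\delta\sqrt{G/2}.$$

Now use $\delta\sqrt{G/2}\le G/2+\delta^2/4$. ∎

Define the *weights* $w=\exp(pV-V)$. Their product around any cycle of deterministic transitions is $1$.

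**Lemma 2.** *If $T\ge32DN^4$, then $\sigma\le1/(8N^2)$, and for all pairs and all cuts $U$,*

$$d\ge\frac{w}{2N},\qquad \sum w\le2N,\qquad |w^+(U)-w^-(U)|\le\sigma,\qquad \log w\le\omega_+.$$

*Proof.* The assumption gives $\delta\le1/(16N^3)$, and hence the bound on $\sigma$. Let $c=e^{-\eta\min V}$. Since $d=we^{-\eta pV}$, Lemma 1 gives

$$e^{-\delta}cw\le d\le cw,\qquad c\ge e^{-\mathbb H(d)}\ge1/N.\tag{7}$$

This proves the first two displayed claims. By Equations (4) and (7),

$$c\,|w^+(U)-w^-(U)|\le\eta+e^\delta-1\le2\delta,$$

which proves the third.

Let $\Omega=\max\log w$. It is nonnegative, since $w\ge1$ at a minimizer of $V$. Equation (4) gives $\sum d\log w\le\delta$. Every term of this sum is at least $-c/e$, and one is at least $e^{-\delta}c\,\Omega e^\Omega$. Therefore

$$\Omega e^\Omega\le e^\delta\big(N\delta+(N-1)/e\big)\le N/e.\qquad∎$$

Let $f(s)=\bar d(s)/d(s)$. The two measures use the same policy, so $\bar d(s,a)=f(s)d(s,a)$. Write $\Phi(U)=\max\{d^+(U),d^-(U)\}$.

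**Lemma 3.** *If $\Phi(U)\ge F\ge2\eta$ for every cut $U$ separating $s$ from $s'$, then $f(s)\le e^{2n\eta/F}f(s')$.*

*Proof.* Assume $f(s)>f(s')$. Let $x>y$ be consecutive values of $f$ in $[f(s'),f(s)]$, and let $U=\{f\ge x\}$. Stationarity gives

$$x\,d^+(U)\le\bar d^+(U)=\bar d^-(U)\le y\,d^-(U).$$

By Equation (4), $d^+(U)\ge F/2$ and $d^-(U)\le d^+(U)+\eta$. So $x/y\le1+2\eta/F$. Multiply over the fewer than $n$ consecutive pairs of values. ∎

Suppose that $T\ge32DN^4$ and that every cut has $\Phi(U)\ge F\ge2\eta$. Since $\min f\le1$, Lemma 3 gives $D_{\rm KL}(\bar d\|d)\le2n\eta/F$. Also $\delta^2/2=\delta\eta D\log N\le\eta D$. Equation (5) therefore gives

$$\mathbb H^*-\mathbb H(\bar d)\le\frac{4n/F+D}{T}.\tag{8}$$

### A.2 Upper Bounds on the Horizon

**Lemma 4 (Deterministic bottleneck).** *In a deterministic irreducible environment, let $w=\exp(pV-V)$ for an arbitrary function $V$. Suppose that $\sum w\le2N$ and that $|w^+(U)-w^-(U)|\le1/(8N^2)$ for all cuts. Then every cut satisfies*

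$$\max\{w^+(U),w^-(U)\}\ge\min\Big\{\frac1{4N^3},\,K^{-n/4}\Big\}.$$

*Proof.* View the $N$ pairs as directed edges. Call an edge *heavy* if its weight is at least $1/(4N^3)$. Call the strongly connected components of the heavy edges *clusters*. Set $g^*=\frac12\log K$, so that $g^*>1.039$.

**Edges between clusters are small.** Suppose a heavy edge joins two different clusters. Let $U$ be the set of states reachable from its head along heavy edges. The edge enters $U$, and no heavy edge leaves $U$. Its weight is therefore at most

$$\frac{N}{4N^3}+\frac1{8N^2}=\frac3{8N^2}.$$

Edges that are not heavy obey the same bound. So the edges between clusters have total weight at most $3/(8N)$. It follows that, across any subset of a cluster, the edges inside that cluster are balanced to within $1/(2N)$.

**The range of $V$ on a cluster of $m$ states is at most $mg^*$.** Order the cluster as $s_1,\dots,s_m$ by increasing $V$, with gaps $g_i=V(s_{i+1})-V(s_i)$. Each edge $j$ inside the cluster, other than a self-loop, goes *up* or *down* in this order and spans an interval $I_j$ of gaps. Its weight is $e^{G_j}$ or $e^{-G_j}$, respectively, where $G_j=\sum_{i\in I_j}g_i$. By strong connectivity, every gap is spanned by an up edge.

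Define

$$\psi(g)=\begin{cases}e\,g,&0\le g\le1,\\ e^g,&g\ge1,\end{cases}\qquad\qquad \Psi_j=\sum_{i\in I_j}\psi(g_i).$$

The function $\psi$ is convex and vanishes at zero, so it is superadditive. Thus $\Psi_j\le\psi(G_j)\le e^{G_j}$. In particular, $\sum_i\psi(g_i)\le\sum_{j\text{ up}}e^{G_j}\le2N$.

Multiply the balance inequality across gap $i$ by $\psi(g_i)$ and sum over $i$:

$$\sum_{j\text{ up}}e^{G_j}\Psi_j\le1+\sum_{j\text{ down}}e^{-G_j}\Psi_j\le1+\#\{\text{down edges}\}.$$

The cluster has at most $m(K+1)$ edges, so

$$\sum_{j\text{ up}}\big(1+e^{G_j}\Psi_j\big)\le m(K+1)+1.\tag{9}$$

The convex function $1+e^g\psi(g)$ lies above its tangent at $g^*$, which is

$$\Lambda(g)=K+1+2K(g-g^*).$$

We claim that every up edge satisfies

$$1+e^{G_j}\Psi_j\ge\sum_{i\in I_j}\max\{\Lambda(g_i),0\}.\tag{10}$$

If at most one term on the right is positive, this follows from the tangent bound. Suppose at least two are positive. Each corresponding gap exceeds $g^*-9/16>0.475$, so it has $e^{g_i}>1.6$ and $e^{g_i}\psi(g_i)>2$. For each such gap,

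$$e^{G_j}\psi(g_i)\ge1.6\,e^{g_i}\psi(g_i)\ge1+e^{g_i}\psi(g_i)\ge\Lambda(g_i).$$

Summing these inequalities proves Equation (10).

Every gap is spanned by an up edge, so Equations (9) and (10) give $\sum_{i=1}^{m-1}\Lambda(g_i)\le m(K+1)+1$. Rearranging,

$$\sum_i g_i\le(m-1)g^*+\frac{K+2}{2K}\le mg^*.$$

**Crossing a cut.** If $U$ splits a cluster, then a heavy edge crosses it, and we are done. Otherwise, contract each cluster to a point. An edge leaving $U$ lies on a simple cycle of the contracted graph, and that cycle also contains an edge entering $U$.

The cycle visits each cluster at most once. By the range bound, the product of its weights is at least $e^{-ng^*}=K^{-n/2}$. Each of these weights is less than one. The two crossing edges therefore have product at least $K^{-n/2}$, and one has weight at least $K^{-n/4}$. ∎

**Proof of Theorem 1(b).** Take $D=n$, and note that $17N^5\ge34nN^4$. Lemmas 2 and 4 give $\Phi(U)\ge F=K^{-n/4}/(8N^4)$ for every cut, and $F\ge2\eta$. By Equation (8), the loss is at most $33nN^4K^{n/4}/T\le\varepsilon$. ∎

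**Lemma 5 (Stochastic bottleneck).** *If $\log w\le\omega_+$ for all pairs, then every cut satisfies $\max\{w^+(U),w^-(U)\}\ge e^{-D\omega_+/2}/D$.*

*Proof.* Call this maximum $M$. We may assume that $DM<1$ and, by symmetry, that $U$ contains a minimizer $b$ of $V$.

Some pair $(t,a)$ with $t\notin U$ has $p(U|t,a)\ge1/D$, since otherwise reaching $U$ would take more than $D$ steps in expectation. For this pair $w(t,a)\le DM$, so

$$V(t)-V(b)\ge V(t)-pV(t,a)\ge-\log(DM).\tag{11}$$

Now travel from $b$ to $t$ in expected time at most $D$. Let $\nu$ be the expected number of uses of each pair on the way. Then $\sum\nu\le D$, and optional stopping gives $V(t)-V(b)=\sum\nu\log w$.

Set $x(s,a)=\mathbf 1\{s\in U\}\,p(U^c|s,a)$. The expected number of exits from $U$ is $X=\sum\nu x\ge1$. Since $wx\le M$, every pair satisfies

$$\log w=(1-x)\log w+x\log w\le\omega_++x\log(M/x),$$

where the last term is zero if $x=0$. Jensen's inequality gives $\sum\nu x\log(1/x)\le X\log(D/X)\le X\log D$. Hence

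$$V(t)-V(b)\le D\omega_++X\log(DM)\le D\omega_++\log(DM).$$

Combining this with Equation (11) gives $-2\log(DM)\le D\omega_+$. ∎

**Proof of Theorem 2(b).** Lemmas 2 and 5 give $\Phi(U)\ge F=e^{-D\omega_+/2}/(2ND)$ for every cut, and $F\ge2\eta$. By Equation (8), the loss is at most $(8nNe^{D\omega_+/2}+1)D/T\le\varepsilon$. ∎

### A.3 Lower Bounds on the Horizon

In an environment with a trap, let $R=V(t)-V(b)$. Let $\ell$ be the total mass that $d$ gives to the trap's self-loops.

**Lemma 6 (Collapse).** *Suppose that $N\ge8$, that $32DN^4\le T\le\varepsilon N^{-4}e^{R/2}$, and that*

1. *$\ell-\mu(\star)\ge1/(4N)$;*
2. *$\Phi(U)\ge4n\eta$ for every cut separating two states other than $\star$.*

*Then $\bar d$ gives mass at least $1-\varepsilon^2/N$ to the trap's self-loops, and the expected time from $b$ to $\star$ under $\pi_\gamma$ is at most $8NT$. If the trap has one self-loop, then $\mathbb H(\bar d)\le\varepsilon$. Condition 1 holds whenever $\mu(\star)\le1/(4N)$.*

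*Proof.* A self-loop has weight $1$, so $\ell\ge1/(2N)$. This proves the last statement and shows that $f(\star)\le2N$.

Let $x_{\rm in}=d^-(\{\star\})$ and $x_{\rm out}=d^+(\{\star\})$. Equation (2) at $\star$ reads $\ell+x_{\rm out}=\eta\mu(\star)+\gamma(\ell+x_{\rm in})$. Hence

$$x_{\rm in}\ge\eta\,(\ell-\mu(\star))\ge\frac1{4NT}.$$

By Equation (3) and $V\ge0$,

$$x_{\rm in}x_{\rm out}\le A\exp\big(\gamma V(\star)-V(t)+\gamma V(b)-V(\star)\big)\le Ae^{-R}.$$

Stationarity of $\bar d$ gives $f(t)x_{\rm in}=f(\star)x_{\rm out}$. Therefore

$$f(t)\le 2NAe^{-R}/x_{\rm in}^2\le32AN^3T^2e^{-R}.$$

By Lemma 3 and Condition 2, $f(s)\le2f(t)$ for all $s\ne\star$. So $\bar d$ gives mass at most $2f(t)$ to the other states, and at most $f(t)$ to the trap's exit actions. The total mass $x$ off the trap's self-loops satisfies

$$x\le96AN^3T^2e^{-R}\le96AN^{-5}\varepsilon^2\le\varepsilon^2/N.$$

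If there is one self-loop, we bound the binary entropy of $x$ by $2\sqrt x$ and obtain $\mathbb H(\bar d)\le2\sqrt x+x\log N\le\varepsilon$.

Finally, every excursion outside the trap starts at $b$. Its mean length is the stationary mass outside the trap divided by the stationary entering flow. This is at most $2f(t)/(f(t)x_{\rm in})\le8NT$. ∎

**Proof of Theorem 1(a).** The chain has a cycle through all states, so it is irreducible and $\mathbb H^*\ge\log n$. Its self-loops make it aperiodic. Lemma 2 applies because $16N^5\ge32nN^4$.

For $i\le n-2$, let $g_i=V(i+1)-V(i)$. The cut $\{1,\dots,i\}$ gives

$$e^{g_i}+\sigma\ge(A-1)e^{-g_i}.$$

Since $A\ge3$ and $\sigma<1$, this forces $g_i\ge0$. It follows that $(1+\sigma)e^{2g_i}\ge A-1$, and so

$$e^R\ge\Big(\frac{A-1}{1+\sigma}\Big)^{n/2-1}\ge\frac{(A-1)^{n/2}}{N^2}.\tag{12}$$

Each edge $i\to i+1$ has weight at least $1$, hence mass at least $1/(2N)\ge4n\eta$. This verifies Condition 2, and Lemma 6 applies. ∎

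**Proof of Theorem 2(a).** We have $1/4<W(1/e)\le\omega_-\le\log N$. Thus $\alpha\le1/(32N)$ and $\alpha'\le1/(8N)$. The lift has diameter at most $1/\alpha+n=D$. The uniform distribution on the cycle's edges, one self-loop at $b$, and the self-loop at $\star$ is stationary. Hence $\mathbb H^*\ge\log n$.

**Size of $R$.** The assumption $T\ge32D^3N^4$ gives $\sigma\le\alpha^2$. All weights are at most $2N$, so every numbered state has $V(i)\le V(1)+B$, where $B=n\log(2N)\ge2$. The cut $\{b\}$ gives

$$\alpha e^{\alpha R}+\alpha^2\ge k\alpha' e^{-\alpha'(R+B)}.$$

Here $k\alpha'/\alpha=k/\omega_-=e^{1+\omega_-}$. If $R+B<\omega_-/\alpha$, then $\alpha'(R+B)<1$, and we obtain the contradiction

$$e^{\omega_-}<e^{\alpha R}+\alpha<e^{\omega_--2\alpha}+\alpha\le e^{\omega_-}.$$

Therefore $R\ge(D-n)\omega_--B\ge D\omega_--4n\log N$. Since $n\ge4$, every $T$ in the stated range satisfies $T\le\varepsilon N^{-4}e^{R/2}$. In particular, $R\ge0$.

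**Condition 2.** Let $w_i$ be the weight of the cycle edge leaving state $i$. For $1\le i<j\le n-2$, the cut $\{i+1,\dots,j\}$ gives

$$|w_i-w_j|\le2N\alpha'+\sigma\le1/2.$$

The $w_i$ have product $1$, so each is at least $1/2$. Every cycle edge thus carries flow at least $1/(4N)$. Since $R\ge0$, the transition $b\to1$ carries flow at least $\alpha/(2N)$. Both quantities exceed $4n\eta$, and these transitions connect all states other than $\star$. Lemma 6 applies. ∎

**Proof of Proposition 5(a).** Under the uniform policy, the stationary mass is $4/N$ at each of $x_1,\dots,x_{L-1}$ and $\star$. It is $2/N$ at $x_L$, and $1/N$ at each $y_i$ and $z_i$. This proves the first claim.

For $\pi_\gamma$, let $Y$ and $Z$ be the weights of $x_L\to y_1$ and $x_L\to z_1$. We may assume $Y\le Z$. Lemma 2 gives the following bounds.

- By the cuts $\{x_{i+1},\dots,x_L\}$, every edge $x_i\to x_{i+1}$ has weight at least $Y-\sigma$.
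- By the cuts $\{y_1,\dots,y_i\}$, every edge leaving $y_i$ has weight within $\sigma/2$ of $Y/2$. The same holds for $z_i$ and $Z$.

Let $\Pi$ be the product of the $L$ weights along $x_1\to\dots\to x_L\to y_1$. Completing the cycle through the $y$ corridor bounds $\Pi$ from below, and the AM–GM inequality bounds it from above:

$$\Big(\frac2{Y+\sigma}\Big)^L\le\Pi\le\Big(\frac{2N}L\Big)^L\le14^L.$$

Thus $Y\ge1/7-\sigma$. Every edge not touching the trap has weight at least $1/15$, so Condition 2 holds.

If $Y\le\sqrt2$, then $e^R\ge\Pi/(2N)^2\ge2^{L/2}/(8N^2)$. If $Y>\sqrt2$, then $e^R\ge(Y-\sigma)^{L-2}\ge2^{L/2}/4$. In both cases $e^{R/2}\ge2^{n/12}/N^2$, and Lemma 6 applies. ∎

**Proof of Proposition 5(b).** Equation (12) and Condition 2 hold as before, so only Condition 1 remains. Here $K=A-1\ge8$. Set $g(i)=\frac i2\log K$ and $g(\star)=g(1)$. Then

$$\sum e^{pg-g}\le2n\sqrt K+2K+2\le0.8\,nK.$$

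Gibbs' inequality and Equation (4) give

$$\mathbb H(d)\le\log(0.8\,nK)-\sum d\,(pg-g)\le\log(0.8\,nK)+\delta.$$

By Equation (7), $\ell\ge Ke^{-\delta-\mathbb H(d)}\ge1.2/n$. Therefore $\ell-\mu(\star)\ge0.2/n\ge1/(4N)$. ∎

### A.4 Proof of Theorem 3

**Existence.** The discounted occupancy is continuous in $(\pi,\mu)$, the set of policies is compact, and the optimal occupancy is unique. Hence $d_\gamma$ is continuous in $\mu$. By Brouwer's theorem, some $\mu$ equals the state marginal of its own $d_\gamma$.

For this $\mu$, Equation (2) says that $d_\gamma$ is stationary, so $d_\gamma=d_{p,\pi_\gamma}$. By Equation (3), $V$ solves the Bellman equation for the reward $-\log d_\gamma$, and every action is greedy. Thus $\pi_\gamma$ is $\gamma$-consistent.

**Upper bound.** Let $\pi$ be $\gamma$-consistent, with optimal value function $V$. Since $\pi$ has full support, every action is greedy, and $d_{p,\pi}=\exp(\gamma pV-V)$. Take $\mu$ to be the state marginal of $d_{p,\pi}$. Then $d_{p,\pi}$ satisfies Equation (2) and the Lagrange conditions, so $d_{p,\pi}=d=\bar d$. Equation (5) bounds the loss by $\delta^2/2$.

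**Lower bound.** Take states $0$ and $1$, and let $j=\lfloor A/2\rfloor$. One action at state $0$ and $j$ actions at state $1$ switch state with probability $1/D$ and otherwise stay. All other actions are self-loops.

Let $d$ be the steady state of a $\gamma$-consistent policy, and let $\Delta=V(1)-V(0)$. Each self-loop at state $s$ has mass $\ell_s=e^{-\eta V(s)}$. Stationarity reads

$$\ell_0e^{\gamma\Delta/D}=j\,\ell_1e^{-\gamma\Delta/D}.$$

So $(2\gamma/D+\eta)\Delta=\log j$. Since $T\ge D$, this gives $\Delta\ge\frac D3\log j$.

Every pair has mass at most $\ell_0$, except the switching action at state $0$, whose mass is at most $j\ell_0$. Hence $\ell_0\ge1/(3A)$. Each state has at least $A/2$ self-loops, and $d^*$ gives all self-loops the same mass. Therefore

$$\|d-d^*\|_1\ge\frac A2(\ell_0-\ell_1)\ge\frac16\Big(1-e^{-D\log j/(3T)}\Big)\ge\frac{D\log A}{54\,T}.$$

The last step uses $\log j\ge0.4\log A$ and $1-e^{-x}\ge5x/6$ for $0\le x\le1/3$. By Equation (6) and Pinsker's inequality, the loss is at least $(D\log A/T)^2/5832$. ∎

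### A.5 Proof of Theorem 4

Apply Lemma 4 to $w=\exp(p\phi-\phi)=e^{\mathbb H^*}d^*$. These weights are exactly balanced and sum to at most $N$. The cut $\{s\}$ gives

$$d^*(s)\ge w^+(\{s\})/N\ge K^{-n/4}/(4N^4).$$

For the example, take the chain and let all actions at $\star$ lead to state $1$. The derivation of Equation (12), with $V=\phi$ and $\sigma=0$, gives $e^R\ge(A-1)^{n/2-1}$. The total weights entering and leaving $\star$ are equal, and their product is $Ae^{-R}$. Since $d^*\le w$,

$$d^*(\star)\le\sqrt{Ae^{-R}}\le A(A-1)^{-n/4}.$$

The policy that always moves forward visits every state with frequency $1/n$. ∎

### A.6 No Horizon Suffices for State Entropy

Take states $b$, $y$ and $\star$, and start at $b$. The actions at $b$ lead to $y$ and $\star$. Both actions at $y$ lead to $b$. The actions at $\star$ lead to $\star$ and $b$. The uniform policy has steady state $(2/5,1/5,2/5)$.

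Fix $\gamma\in(0,1)$, and let $q$ maximize the state entropy subject to Equation (2). Every state has positive mass, so the edge $b\to\star$ has positive mass. Suppose that the edge $\star\to b$ also does. For small $x>0$, make the following changes:

- add $x$ to $b\to y$ and $\gamma x$ to one action at $y$;
- add $(1+\gamma)x$ to the self-loop;
- subtract $(1+\gamma)x$ from each of $b\to\star$ and $\star\to b$.

Equation (2) still holds, and the only change in the state marginal is that mass $\gamma x$ moves from $b$ to $y$. Since $q(y)\le\gamma q(b)<q(b)$, the entropy increases, a contradiction. Every optimal stationary policy is therefore absorbed at $\star$, and its steady-state entropy is zero. ∎
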